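# VARIANCE EXPLOSION IN HYBRID KERNEL SVGD WITH SHORT-RANGE DRIVE AND LONG-RANGE REPULSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hybrid kernel Stein variational gradient descent (h-SVGD) drives particles with one kernel and repels them with another. It has been proposed as a remedy for variance collapse, and it is known to be biased. We show that the bias can grow without bound as more particles or more time are used. Take a dissipative potential with bounded Hessian, a Gaussian driving kernel, and an inverse multiquadric repulsive kernel decaying like $|z|^{-\beta}$, both with fixed bandwidths. Above an explicit dimension, and from almost every initial configuration, the long-run time-averaged variance of the $N$-particle flow is $\Theta(N^{2/(\beta+2)})$. For isotropic Gaussian targets, our upper and lower constants agree as the dimension grows. In the mean field limit, the KL divergence tends to infinity even if the flow starts at the target, and its average over $[0,T]$ is $T^{2/(\beta+2)}$ up to logarithms. A log-inverse repulsive kernel gives the orders $N/\log^2N$ and, up to logarithms, $T$. For such potentials and kernels, the known exponential moment bound for h-SVGD therefore improves to a linear bound, but to no smaller power. Finally, $d=\beta+2$ is the critical dimension for inverse multiquadric repulsion. At or above it, sufficiently strong repulsion expels all the mass of the mean field flow in time average. Below it, no strength does.

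## 1 INTRODUCTION

A particle method for Bayesian inference should become more accurate when it is given more particles and more time. Stein variational gradient descent (SVGD) (Liu & Wang, 2016) has guarantees of this kind. With few particles in high dimension, however, it underestimates the spread of the target. This failure is called variance collapse.

The hybrid kernel variant, h-SVGD (D'Angelo et al., 2021), lets the repulsion between particles use its own kernel. The paper *Hybrid Kernel Stein Variational Gradient Descent*, cited below as [HK], proposes using this freedom against variance collapse. It states a descent lemma, a moment bound that is exponential in time, and a finite-horizon particle approximation bound. Its Appendix D pairs a radial basis function (RBF) driving kernel with inverse multiquadric (IMQ) and log-inverse repulsive kernels.

We use these pairs to determine how far such bounds can be improved. Consider the example
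$$p=\mathcal N(0,I_d),\quad d\ge6,\qquad K_1(z)=e^{-|z|^2/2},\qquad K_2(z)=(1+|z|^2/2)^{-1/2}.$$
Either kernel alone gives a mean field flow that decreases the KL divergence. When $K_1$ drives and $K_2$ repels, the KL divergence tends to infinity. From almost every initial configuration, the long-run average variance of $N$ particles has order $N^{2/3}$.

A heuristic explains the exponent. In a cloud of radius $R$, the driving kernel sees a mass of about $\max(R^{-d},1/N)$, so a particle is pulled inwards at speed $R\max(R^{-d},1/N)$. A repulsive kernel with tail $|z|^{-\beta}$ pushes it outwards at speed $R^{-\beta-1}$. If $d>\beta+2$, only the self-interaction $R/N$ can stop the expansion, and it does so at $R^{\beta+2}\approx N$. Our proofs assume nothing about the shape of the cloud. They rest on the fact that the flow expands volume until it reaches this scale.

### 1.1 PREVIOUS WORK

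The closest work is MacDonald et al. (2025), who showed that mean field h-SVGD does not in general converge to the target. The failure of exact descent is therefore not new. For example, h-SVGD with $K_2=\lambda K_1$ is a time change of SVGD for the density proportional to $p^{1/\lambda}$. In that example the error is a fixed bias. To our knowledge, unbounded growth of the error, its rate and its critical dimension have not been established before.

For a single kernel, Lu et al. (2019) proved well-posedness and the exponential moment bound that [HK] adapts. Banerjee et al. (2025) showed that the law of one particle, averaged over times up to $N$, converges to the target. Time-averaged moment bounds for kernels with a bilinear part appear there and in Balasubramanian et al. (2026). Variance collapse was analysed by Zhuo et al. (2018) and Ba et al. (2022).

We borrow three ideas. Computing the divergence of the full $N$-particle field, and separating its diagonal terms, is the method of Banerjee et al. (2025). They track entropy relative to the target, whereas we track Lebesgue volume. That bounded trajectories typically cannot expand volume on average is classical; see Ruelle (1996). That light-tailed kernels lose sight of dilute clouds when $d\ge3$ was observed for Stein discrepancies by Gorham & Mackey (2017).

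### 1.2 CONTRIBUTIONS AND OUTLINE

All results concern dissipative potentials with bounded Hessian.

- For fixed kernels with short-range drive and long-range repulsion, above an explicit dimension, we bound the time-averaged variance of $N$ particles from above and below with the same order (Theorem 4.1).
- Under the same conditions, we find the time-averaged growth rate of the mean field KL divergence up to logarithms (Theorem 4.3).
- For the RBF–IMQ pair, we identify the critical dimension for loss of mass under strong repulsion (Theorem 4.5).
- For that pair, we derive an asymptotically exact variance formula on isotropic Gaussian targets (Corollary 5.1). We also show that, when $d>\beta+2$, the median heuristic with a small bandwidth floor does not keep the variance bounded in $N$ (Proposition 5.2).

Sections 2 and 3 fix notation and recall the dynamics. Section 4 states the main results, and Section 5 treats practical kernel choices. Proofs are in the appendices.

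## 2 BACKGROUND

### 2.1 NOTATION

The target is $p\propto e^{-V}$ on $\mathbb R^d$. We write $\operatorname{Av}_Tf=T^{-1}\int_0^Tf(t)\,dt$. For a probability measure $\mu$, $\operatorname{Var}(\mu)$ is the trace of its covariance matrix. A configuration $\boldsymbol x=(x_1,\dots,x_N)$ with mean $\bar x$ has empirical measure $\mu^N$ and sample variance
$$\operatorname{Var}_N=\frac1{N-1}\sum_i|x_i-\bar x|^2=\frac1{2N(N-1)}\sum_{i\ne j}|x_i-x_j|^2. \tag{1}$$
Its dimension averaged marginal variance is $\mathrm{DAMV}=\operatorname{Var}_N/d$. Positive constants $c,C$ may change from line to line. They do not depend on $N$ or on time.

### 2.2 VOLUME AND ENTROPY

If $\Phi_t$ is the flow of a field $v_t$, with $v_t$ and $\nabla v_t$ jointly continuous, Liouville's formula states that
$$\det D\Phi_t(x)=\exp\int_0^t\operatorname{div}v_\tau(\Phi_\tau(x))\,d\tau. \tag{2}$$
For an autonomous locally Lipschitz field, the flow maps are locally bi-Lipschitz and (2) holds for almost every $x$.

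A measure $\mu$ with density $\rho$ has entropy $\operatorname{Ent}(\mu)=-\int\rho\log\rho$. Pushing $\mu$ forward by $\Phi_t$ adds $\int\log\det D\Phi_t\,d\mu$ to its entropy. Gaussians maximise entropy at fixed variance, so
$$\operatorname{Ent}(\mu)\le\frac d2\log\frac{2\pi e\operatorname{Var}(\mu)}d. \tag{3}$$

### 2.3 KERNELS

Our examples are the following kernels, with positive parameters:
$$K_{\rm RBF}(z)=e^{-|z|^2/2h},\qquad K_{\rm IMQ}(z)=\lambda\Big(1+\frac{|z|^2}{2h}\Big)^{-\beta/2},\qquad K_{\rm IL}(z)=\frac{\lambda}{\omega+\log(1+|z|^2)}.$$
The weight $\lambda$ sets the strength of the repulsion. The IMQ kernels in [HK] have $\beta\in\{1,2\}$ in this notation.

## 3 HYBRID KERNEL DYNAMICS

Given an even driving kernel $K_1$ and an even repulsive kernel $K_2$, set
$$b(x,y)=-K_1(x-y)\nabla V(y)-\nabla K_2(x-y),\qquad F_i(\boldsymbol x)=\frac1N\sum_{j=1}^Nb(x_i,x_j).$$
One step of h-SVGD is $\boldsymbol x\mapsto\boldsymbol x+\epsilon F(\boldsymbol x)$. The continuous time particle system is
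$$\dot{\boldsymbol x}=F(\boldsymbol x). \tag{4}$$
The mean field flow is
$$\partial_tX_t(x)=\int b(X_t(x),y)\,\mu_t(dy),\qquad X_0=\mathrm{id},\qquad\mu_t=(X_t)_\#\mu_0. \tag{5}$$
System (4) is the case of (5) in which $\mu_0$ is an empirical measure. Global solutions exist by Lemma B.4. We call $\mu_0$ *regular* if it has a density, a finite second moment and finite entropy. Under the assumptions below, $p$ is regular.

## 4 THEORETICAL RESULTS

### 4.1 DEFINITIONS AND ASSUMPTIONS

The potential need not be convex. We assume the following.

(**A1**) $V\in C^2$ and $\|\nabla^2V\|_{\rm op}\le M$.

(**A2**) $x\cdot\nabla V(x)\ge m|x|^2-a$ for all $x$, where $m>0$ and $a\ge0$.

The kernel assumptions say that the repulsion has the longer range.

(**B1**) $K_1$ and $K_2$ are even, bounded and $C^2$ with bounded derivatives. Also $K_1\ge0$ and $K_1(0)=1$.

(**B2**) $-\nabla K_2(z)=z\,g(|z|^2)$, where $g\in C^1[0,\infty)$ is positive and strictly decreasing. Both $g$ and $1/g$ are convex, and $\alpha:=\sup_s\big(-2sg'(s)/g(s)\big)$ is finite.

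(**B3**) $(1+|z|^2)K_1(z)+|z||\nabla K_1(z)|\le Cg(|z|^2)$ for all $z$.

Define
$$\eta=\frac M2\sup_z\frac{|z||\nabla K_1(z)|}{g(|z|^2)},\qquad \kappa=\sup_{x,y}\frac{-2K_1(x-y)\,x\cdot\nabla V(y)}{g(|x-y|^2)},\qquad q=1-\frac{\alpha+\eta}d.$$
Lemma B.2 shows that $0\le\kappa<\infty$. Our condition on the dimension is the following.

(**D**) $d>\alpha+\eta$, that is, $q>0$.

For radial kernels and a given $M$, neither $\alpha$ nor $\eta$ depends on $d$. Multiplying $K_2$ by a factor greater than one decreases $\eta$.

All rates are expressed through
$$\Lambda:=\text{the inverse function of }1/g.$$
Thus $\Lambda(n)$ is the squared distance at which $g$ has fallen to $1/n$. Let $s_0$ maximise $sg(s)$, and put $n_0=1/g(s_0)$. The maximum exists by Lemma B.1.

**Remark 1.** An RBF kernel $K_1$ of any bandwidth satisfies (B1)–(B3) with either kernel below (Lemma B.5).

| $K_2$ | $\alpha$ | $\Lambda(n)$ |
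|---|---|---|
| $K_{\rm IMQ}$ | $\beta+2$ | $2h\big[(\lambda\beta n/2h)^{2/(\beta+2)}-1\big]$ |
| $K_{\rm IL}$ | at most $6$ | $(2\lambda+o(1))\,n/\log^2n$ |

If the RBF and IMQ kernels share the bandwidth $h$, then
$$\eta=\frac{c_\beta Mh}\lambda,\qquad c_\beta=\frac2\beta\sup_{u\ge0}u(1+u)^{1+\beta/2}e^{-u}. \tag{6}$$
Since $c_1=12\sqrt3\,e^{-2}<3$, the example in the introduction satisfies (D).

### 4.2 FINITE PARTICLE REGIME

Our main result determines the order of the long-run variance. It does not assume that the particles converge.

**Theorem 4.1.** *Assume (A1), (A2), (B1)–(B3) and (D). Let $N$ be large enough that $n:=q(N-1)/M>n_0$. For Lebesgue-almost every initial configuration, the solution of (4) satisfies*
$$\frac{\Lambda(n)}2\le\liminf_{T\to\infty}\operatorname{Av}_T\operatorname{Var}_N\le\limsup_{T\to\infty}\operatorname{Av}_T\operatorname{Var}_N\le\frac N{N-1}\left[\frac M{mq}\cdot\frac{\Lambda(n)+\kappa}2+\frac am\right]. \tag{7}$$
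*For every ball $B$ of radius $R$, it also satisfies*
$$\limsup_{T\to\infty}\operatorname{Av}_T\big[\mu_t^N(B)^2\big]\le\frac1N+\frac1{n\,g(4R^2)}. \tag{8}$$

*The bounds (7) carry over to small steps. Given such an $N$, a bounded set of configurations and $\delta>0$, there is $\epsilon_0>0$ with the following property. For each constant step size $0<\epsilon\le\epsilon_0$ and almost every start in that set, the averages over h-SVGD iterations satisfy (7) up to an additive error $\delta$.*

The variance therefore has order $N^{2/(\beta+2)}$ for IMQ repulsion and $N/\log^2N$ for log-inverse repulsion. On average, a fixed ball holds a fraction $O(N^{-1/2})$ of the particles. An exceptional set of initial configurations is unavoidable, since particles that start together stay together.

The growth is already visible at times of order $N$.

**Proposition 4.2.** *Assume (A1), (A2), (B1)–(B3) and (D), and draw the initial particles of (4) independently from a regular $\mu_0$. Put $r=\min\{N,T/\log T\}$. For every ball $B$ and all sufficiently large $N$ and $T$,*
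$$\mathbb E\operatorname{Av}_T\operatorname{Var}_N\ge c\Lambda(r),\qquad\mathbb E\operatorname{Av}_T\big[\mu_t^N(B)^2\big]\le C_B/r.$$

On the horizon $T=N$, the time-averaged one-particle law of vanilla SVGD converges to $p$ under the conditions of Banerjee et al. (2025, Theorem 2). On the same horizon, the corresponding law here gives vanishing mass to every bounded set.

### 4.3 MEAN FIELD LIMIT

In the mean field limit there is no self-interaction to stop the expansion.

**Theorem 4.3.** *Assume (A1), (A2), (B1)–(B3) and (D). Let $\mu_0$ be regular, for example $\mu_0=p$. Then $\operatorname{Ent}(\mu_t)$ is strictly increasing. Let $Q(t)$ be any one of $\operatorname{Var}(\mu_t)$, $\int V\,d\mu_t$ and $\mathrm{KL}(\mu_t\,\|\,p)$. For all large $T$,*
$$\operatorname{Av}_TQ\ge c\,\Lambda\Big(\frac T{\log T}\Big),\qquad c\,\Lambda(T)^q\le Q(T)\le C(\log T)\,\Lambda\Big(\frac T{\log T}\Big). \tag{9}$$
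*For every ball $B$, we also have $\operatorname{Av}_T[\mu_t(B)^2]\le C_B(\log T)/T$ for all large $T$.*

For IMQ repulsion, $\operatorname{Av}_TQ$ is $T^{2/(\beta+2)}$ up to logarithms. For log-inverse repulsion, it lies between $cT/\log^3T$ and $CT/\log^2T$. The following elementary estimate shows that this second example is nearly extremal.

**Proposition 4.4.** *Assume (A1) and (B1). Let $K_1$ be positive definite and let $\mu_0$ have a finite second moment. Then*
$$\int V\,d\mu_t\le\int V\,d\mu_0+\frac{Mt}2\sup_z|z||\nabla K_2(z)|.$$

**Remark 2.** These results limit three possible improvements of [HK].

1. *Moment growth.* When $\nabla^2V$ and $|z||\nabla K_2(z)|$ are bounded, the exponential bound of [HK, Proposition 4.6] can be made linear. It cannot be made $o(t/\log^3t)$, even for a Gaussian target and $\mu_0=p$.
2. *Descent.* The RBF–IMQ pair satisfies the inclusion $\mathcal H_1\subseteq\mathcal H_2$ of reproducing kernel Hilbert spaces assumed in [HK, Theorem 4.2 and Proposition 4.4]; see Lemma B.5. That hypothesis therefore cannot give even a time-uniform bound on the KL divergence along (5).
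3. *Particle approximation.* In the setting of Theorem 4.3, every solution of (4) is bounded, while $\operatorname{Var}(\mu_t)\to\infty$. The Wasserstein distance $W_2(\mu_t^N,\mu_t)$ thus tends to infinity for every $N$. The continuous time analogue of [HK, Proposition 4.7] has no time-uniform version.

### 4.4 THE CRITICAL DIMENSION

For the IMQ kernel, condition (D) approaches $d>\beta+2$ as $\lambda\to\infty$. This threshold is intrinsic to the dynamics.

**Theorem 4.5.** *Assume (A1) and (A2). Let $K_1=K_{\rm RBF}$ and $K_2=K_{\rm IMQ}$, with any fixed bandwidths.*

*(i) If $d\ge\beta+2$, there is $\lambda_0$ such that, for every $\lambda\ge\lambda_0$, every regular $\mu_0$ and every ball $B$,*
$$\operatorname{Av}_T\big[\mu_t(B)^2\big]=O\big((\log T)/T\big).$$

*(ii) If $d<\beta+2$, then for every $\lambda>0$ there is $C$ such that, for every $\mu_0$ with a finite moment of order $\beta+2$,*
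$$\limsup_{T\to\infty}\operatorname{Av}_T\,\mu_t(|x|>R)\le CR^{-(\beta+2-d)/2}\qquad\text{for all }R\ge1.$$
*In particular, this holds for (4), uniformly in $N$ and in the initial configuration.*

For the usual choice $\beta=1$, strong repulsion expels the mass exactly when $d\ge3$.

## 5 KERNEL CHOICES IN PRACTICE

### 5.1 SCALING THE REPULSION

The choice of the weight $\lambda$ is left open in [HK]. For IMQ repulsion with a fixed bandwidth and an isotropic Gaussian target, the two sides of (7) agree asymptotically and determine its effect.

**Corollary 5.1.** *Fix $\sigma,h,\beta>0$. Let $p=\mathcal N(0,\sigma^2I_d)$, $K_1=K_{\rm RBF}$ and $K_2=K_{\rm IMQ}$, both with bandwidth $h$. Let $d,N\to\infty$ in any manner, with any weights $\lambda\ge1$. For almost every initial configuration of (4), the lower and upper limits of $\operatorname{Av}_T\mathrm{DAMV}$ as $T\to\infty$ are both*
$$(1+o(1))\,\frac hd\left(\frac{\lambda\beta\sigma^2N}{2h}\right)^{2/(\beta+2)}.$$

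The variance collapses if $\lambda N\ll d^{1+\beta/2}$ and explodes if $\lambda N\gg d^{1+\beta/2}$. In the proportional limit $d/N\to\gamma\in(0,\infty)$, only weights of order $d^{\beta/2}$ avoid both outcomes. For $\beta=1$ and $\lambda=\sqrt d$, the limiting DAMV is $h^{1/3}(\sigma^2/2\gamma)^{2/3}$. This equals the true value $\sigma^2$ for exactly one $\sigma$.

### 5.2 THE MEDIAN HEURISTIC

The experiments in [HK] adapt the bandwidth to the particles. Let $\operatorname{med}(\boldsymbol x)$ be the median of the distances $|x_i-x_j|$ for $i<j$. We add a floor $h_0$ to the usual rule, so that the field is defined at every configuration.

**Proposition 5.2.** *Assume (A1), (A2) and $d>\beta+2$. Let $\lambda>0$ be arbitrary, put $h_*=\lambda(d-\beta-2)/(2c_\beta M)$, and fix $h_0\in(0,h_*)$. Run (4) with $K_1=K_{\rm RBF}$, $K_2=K_{\rm IMQ}$ and the common bandwidth*
$$h(\boldsymbol x)=\max\{h_0,\operatorname{med}(\boldsymbol x)^2/\log N\}.$$
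*For all large $N$ and almost every initial configuration,*
$$\limsup_{t\to\infty}\operatorname{Var}_N(t)\ge\frac{h_*}4\log N.$$

## 6 CONCLUSION

With a short-range driving kernel and long-range repulsion, h-SVGD in high dimension can pass from variance collapse to variance explosion as particles are added. For fixed kernels, we determined the order of the time-averaged variance in $N$, and its mean field growth in time up to logarithms.

Several questions remain open. Our fixed-bandwidth results do not cover weak IMQ repulsion in dimensions $\beta+2\le d\le\beta+2+\eta$. The pointwise lower bound in (9) loses a factor $q$ in the exponent, and the step size threshold in Theorem 4.1 depends on $N$. For the median heuristic, we have only a lower bound along a sequence of times.

## REFERENCES

[HK] *Hybrid Kernel Stein Variational Gradient Descent.* Manuscript.

J. Ba, M. A. Erdogdu, M. Ghassemi, S. Sun, T. Suzuki, D. Wu and T. Zhang. Understanding the variance collapse of SVGD in high dimensions. ICLR, 2022.

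K. Balasubramanian, S. Banerjee and A. Korba. Uniform-in-time propagation-of-chaos for Stein variational gradient descent. arXiv:2607.00149, 2026.

S. Banerjee, K. Balasubramanian and P. Ghosal. Improved finite-particle convergence rates for Stein variational gradient descent. ICLR, 2025. arXiv:2409.08469.

F. D'Angelo, V. Fortuin and F. Wenzel. On Stein variational neural network ensembles. arXiv:2106.10760, 2021.

J. Gorham and L. Mackey. Measuring sample quality with kernels. ICML, 2017.

Q. Liu and D. Wang. Stein variational gradient descent: a general purpose Bayesian inference algorithm. NeurIPS, 2016.

J. Lu, Y. Lu and J. Nolen. Scaling limit of the Stein variational gradient descent: the mean field regime. *SIAM J. Math. Anal.* 51, 2019.

A. MacDonald, S. A. Sisson and S. Pathiraja. Convergence aspects of hybrid kernel SVGD. *TMLR*, 2025.

D. Ruelle. Positivity of entropy production in nonequilibrium statistical mechanics. *J. Stat. Phys.* 85, 1996.

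J. Zhuo, C. Liu, J. Shi, J. Zhu, N. Chen and B. Zhang. Message passing Stein variational gradient descent. ICML, 2018.

## A PROOFS

Throughout, $z=x-y$ and $s=|z|^2$. For a configuration, let $\mathbb E_{\rm pair}$ denote the average over $(x,y)=(x_i,x_j)$ with $i\ne j$, and put
$$U=\frac1N\sum_i|x_i|^2,\qquad G=\mathbb E_{\rm pair}\,g(s).$$
Lemma B.3 gives the two inequalities
$$\operatorname{div}F\ge(N-1)qd\,G-dM, \tag{10}$$
$$\nabla U\cdot F\le-\frac2N(mU-a)+\frac{N-1}N\,\mathbb E_{\rm pair}[(s+\kappa)g(s)]\le-\frac{2m}NU+C_0, \tag{11}$$
where $C_0>0$ does not depend on $N$.

*Proof of Theorem 4.1.* Take any $U_*\ge C_0N/m$. By (11), the compact ball $\Omega=\{U\le U_*\}$ is forward invariant under the flow $\Phi_t$ of (4). Such balls exhaust $\mathbb R^{Nd}$, so it suffices to treat almost every start in $\Omega$.

**Volume.** Put $J_k=\det D\Phi_k>0$ for integers $k\ge1$. Since $\Phi_k$ is injective,
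$$\int_\Omega J_k=\operatorname{vol}\Phi_k(\Omega)\le\operatorname{vol}\Omega.$$
Hence $\sum_kJ_k/k^2$ is finite almost everywhere on $\Omega$. At each such point, $\limsup_kk^{-1}\log J_k\le0$. The divergence of $F$ is bounded on $\Omega$, so (2) gives $\limsup_T\operatorname{Av}_T\operatorname{div}F\le0$. By (10),
$$\limsup_{T\to\infty}\operatorname{Av}_TG\le\frac M{q(N-1)}=\frac1n. \tag{12}$$

**Variance.** Fix $n'\in(n_0,n)$. For large $T$ we have $\operatorname{Av}_TG\le1/n'$. Apply Lemma B.1 to the squared distance of a uniformly random pair at a uniformly random time in $[0,T]$. With (1), this gives
$$\operatorname{Av}_T\operatorname{Var}_N\ge\frac{\Lambda(n')}2,\qquad\operatorname{Av}_T\mathbb E_{\rm pair}[(s+\kappa)g(s)]\le\frac{\Lambda(n')+\kappa}{n'}.$$
Letting $n'\uparrow n$ proves the lower bound in (7).

Since $U$ is bounded along the trajectory, $\operatorname{Av}_T(\nabla U\cdot F)\to0$. Averaging the first inequality of (11) therefore gives
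$$\limsup_{T\to\infty}\operatorname{Av}_TU\le\frac am+\frac{(N-1)(\Lambda(n)+\kappa)}{2mn}.$$
The upper bound in (7) follows from $(N-1)/n=M/q$ and $\operatorname{Var}_N\le NU/(N-1)$.

**Mass in a ball.** Every pair of particles in $B$ has $g(s)\ge g(4R^2)$. Adding the diagonal pairs gives
$$\mu^N(B)^2\le\frac1N+\frac G{g(4R^2)}. \tag{13}$$
Now (8) follows from (12).

**Discrete time.** Choose $\Omega$ to contain the given bounded set, and let $\Psi=\mathrm{id}+\epsilon F$. Uniformly on $\Omega$, with implied constants that may depend on $N$ and $\Omega$,
$$U\circ\Psi=U+\epsilon\nabla U\cdot F+O(\epsilon^2),\qquad\log\det D\Psi=\epsilon\operatorname{div}F+O(\epsilon^2).$$
For small $\epsilon$, (11) gives $U\circ\Psi\le U_*-\epsilon C_0+O(\epsilon^2)\le U_*$ on $\Omega$. The map $\Psi$ is also injective on the convex set $\Omega$ once $\epsilon\sup_\Omega\|DF\|<1$.

The volume argument therefore applies to the iterates $\Psi^k$. It yields (12) for averages over iterations, with an additional error $O(\epsilon)$. Telescoping $U$ shows that the average of $\nabla U\cdot F$ is $O(\epsilon)+o(1)$. The variance argument and the continuity of $\Lambda$ then give (7), with an error that tends to zero with $\epsilon$. $\square$

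*Proof of Proposition 4.2.* By (11), $\mathbb EU(T)\le C(1+T)$. The joint law initially has entropy $N\operatorname{Ent}(\mu_0)$, and $\operatorname{div}F$ is bounded by Lemma B.3. Applying (2) and (3) in $\mathbb R^{Nd}$ gives
$$N\operatorname{Ent}(\mu_0)+\mathbb E\int_0^T\operatorname{div}F\,dt\le\frac{Nd}2\log\frac{2\pi e\,\mathbb EU(T)}d.$$
By (10),
$$\mathbb E\operatorname{Av}_TG\le C\Big(\frac1N+\frac{\log T}T\Big)\le\frac Cr.$$
The claims follow from Lemma B.1 and (13). $\square$

*Proof of Theorem 4.3.* Double integrals are taken against $\mu_t\otimes\mu_t$. In this proof, put
$$U(t)=\int|x|^2d\mu_t,\qquad G(t)=\iint g(s),\qquad S(t)=\operatorname{Ent}(\mu_t)-\operatorname{Ent}(\mu_0).$$
Lemmas B.2 and B.4 give
$$S'\ge qd\,G>0,\qquad U'\le\iint(s+\kappa)g(s)\le C. \tag{14}$$

**Time averages and the upper bound.** By (14), $U(T)\le C(1+T)$. Hence (3) gives $S(T)\le C\log T$ for $T\ge2$. Integrating the first inequality of (14), we obtain
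$$\operatorname{Av}_TG\le\frac1{n_T},\qquad n_T:=\frac T{C_1\log T},$$
for some $C_1\ge1$. The bound on $\mu_t(B)$ follows from $g(4R^2)\mu_t(B)^2\le G(t)$, where $R$ is the radius of $B$.

For large $T$, Lemma B.1 and $\iint s=2\operatorname{Var}(\mu_t)$ give
$$\operatorname{Av}_T\operatorname{Var}(\mu_t)\ge\tfrac12\Lambda(n_T)\ge c\Lambda(T/\log T).$$
The same lemma and the second inequality of (14) give
$$U(T)\le U(0)+T\,\frac{\Lambda(n_T)+\kappa}{n_T}\le C(\log T)\Lambda(T/\log T).$$

**Pointwise lower bound.** Since $g$ is decreasing, $s$ and $g(s)$ have nonpositive covariance. Thus $\iint sg(s)\le2\operatorname{Var}(\mu_t)G\le2UG$. For $W=2U+\kappa$, (14) yields
$$W'\le2WG\le\frac{2S'}{qd}W.$$
Define $Y(t)=Y_0\exp\big(2S(t)/(qd)\big)$, where $Y_0=\max\{W(0),s_0\}$. Then $Y$ is increasing, and $2\operatorname{Var}(\mu_t)\le W\le Y$. Jensen's inequality gives $G\ge g(2\operatorname{Var}(\mu_t))\ge g(Y)$, so $Y'\ge2Yg(Y)$.

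The function $sg(s)$ is nonincreasing on $[s_0,\infty)$ by Lemma B.1. Therefore
$$Y(T)\ge\int_0^T2Y(t)g(Y(t))\,dt\ge2T\,Y(T)\,g(Y(T)).$$
Hence $1/g(Y(T))\ge2T$, and so $Y(T)\ge\Lambda(T)$ for large $T$. By (3),
$$\operatorname{Var}(\mu_T)\ge ce^{2S(T)/d}=c\,(Y(T)/Y_0)^q\ge c\Lambda(T)^q.$$

**The other two quantities.** Integrating (A2) along rays and using (A1) gives $c|x|^2-C\le V(x)\le C(1+|x|^2)$. We also have $\operatorname{Ent}(\mu_0)\le\operatorname{Ent}(\mu_t)\le\frac d2\log(CU)$ and
$$\mathrm{KL}(\mu_t\,\|\,p)=\int V\,d\mu_t-\operatorname{Ent}(\mu_t)+\log\int e^{-V}.$$
Both $\int V\,d\mu_t$ and the KL divergence therefore lie between $cU-C$ and $C(1+U)$. Since $\operatorname{Var}(\mu_t)\le U$ and $\Lambda(T)\to\infty$, (9) holds for all three choices of $Q$. $\square$

*Proof of Proposition 4.4.* Since $\nabla K_2$ is odd, symmetrising gives
$$\frac d{dt}\int V\,d\mu_t=-\iint K_1(z)\nabla V(x)\cdot\nabla V(y)-\frac12\iint(\nabla V(x)-\nabla V(y))\cdot\nabla K_2(z).$$
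The first term is nonpositive because $K_1$ is positive definite. By (A1), the second is at most $\frac M2\sup_z|z||\nabla K_2(z)|$. $\square$

*Proof of Theorem 4.5.* (i) Let $h$ be the bandwidth of $K_2$, and put $u=s/2h$. If $d\ge\beta+2$, then
$$d\,g(s)+2sg'(s)=g(s)\Big(d-\frac{(\beta+2)u}{1+u}\Big)\ge\frac{2g(s)}{1+u}.$$
The function $g(s)/(1+u)$ is proportional to $\lambda$ and decays polynomially. For large $\lambda$, it exceeds $\frac M2|z||\nabla K_1(z)|$ everywhere. Formula (17) then gives $w(x,y)\ge g(s)/(1+u)$.

The second inequality of (14) does not use (D), so we still have $S(T)\le C\log T$. By Lemma B.4,
$$\operatorname{Av}_T\iint\frac{g(s)}{1+u}\le\frac{C\log T}T.$$
The integrand is bounded below by a positive constant on $B\times B$, which proves (i).

(ii) Write $\langle x\rangle=(1+|x|^2)^{1/2}$, $\theta=\beta+2$ and $\varphi(x)=\langle x\rangle^\theta/\theta$. Then $\nabla\varphi(x)=\langle x\rangle^\beta x$ and $\|\nabla^2\varphi(x)\|\le(1+\beta)\langle x\rangle^\beta$. No constant below depends on $\mu_0$.

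For the driving term, (A1) and (A2) give
$$x\cdot\nabla V(y)\ge m|x|^2-a-M|x||z|\ge\tfrac m2\langle x\rangle^2-C\langle z\rangle^2,$$
and $\langle z\rangle^2K_1(z)\le C\langle z\rangle^{-\beta}$. For the symmetrised repulsive term,
$$(\nabla\varphi(x)-\nabla\varphi(y))\cdot z\,g(s)\le C(\langle x\rangle^\beta+\langle y\rangle^\beta)\langle z\rangle^{-\beta}.$$
Consequently
$$\frac d{dt}\int\varphi\,d\mu_t\le-\frac m2\iint\langle x\rangle^\theta K_1(z)+C\iint\langle x\rangle^\beta\langle z\rangle^{-\beta}. \tag{15}$$

For $k\in\mathbb Z^d$, let $\pi_k=\mu_t(k+[0,1)^d)$, and put $I=\sum_k\langle k\rangle^\theta\pi_k^2$. Keeping only pairs in the same cube shows that the first integral in (15) is at least $cI$. The second is at most
$$C\sum_{k,l}\langle k\rangle^\beta\langle k-l\rangle^{-\beta}\pi_k\pi_l.$$
Terms with $|k-l|>|k|/2$ contribute at most a constant. The remaining terms satisfy $|k|\le2|l|$ and $|k-l|\le\min\{|k|,|l|\}$. Using $\pi_k\pi_l\le\pi_k^2+\pi_l^2$, we bound their sum by
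$$C\sum_k\langle k\rangle^\beta\pi_k^2\sum_{|j|\le|k|}\langle j\rangle^{-\beta}.$$
Since $d<\beta+2$, the inner sum is $o(|k|^2)$ as $|k|\to\infty$. For every $\delta>0$, the second integral in (15) is therefore at most $\delta I+C_\delta$.

Choosing $\delta$ small gives $\frac d{dt}\int\varphi\,d\mu_t\le-cI+C$. Since $\varphi\ge0$, it follows that $\limsup_T\operatorname{Av}_TI\le C$. Finally, $\theta>d$ and the Cauchy–Schwarz inequality give
$$\mu_t(|x|>R)\le I^{1/2}\Big(\sum_{|k|>R-\sqrt d}\langle k\rangle^{-\theta}\Big)^{1/2}\le CI^{1/2}R^{-(\theta-d)/2}.$$
Averaging in time and applying Jensen's inequality proves (ii). $\square$

*Proof of Corollary 5.1.* Here $m=M=\sigma^{-2}$ and $a=0$. At fixed $z$, the maximum of $-x\cdot y$ is $|z|^2/4$. Hence $\kappa=h\eta$, and (6) gives $\eta\le c_\beta h/\sigma^2$. Thus $\kappa$ is bounded and $q\to1$.

We have $s_0=4h/\beta$, so $n_0$ is bounded over $\lambda\ge1$. On the other hand, $n=(1+o(1))\sigma^2N\to\infty$. Theorem 4.1 therefore applies eventually. By Remark 1, both sides of (7) equal $(1+o(1))\,h\,(\lambda\beta\sigma^2N/2h)^{2/(\beta+2)}$. Dividing by $d$ completes the proof. $\square$

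*Proof of Proposition 5.2.* Write $F(\boldsymbol x;h)$ for the field at a fixed bandwidth $h$, and put $\widetilde F(\boldsymbol x)=F(\boldsymbol x;h(\boldsymbol x))$. The field $\widetilde F$ is locally Lipschitz with linear growth, so its flow $\Phi_t$ exists for all real $t$.

For $h\in[h_0,h_*]$, the constant $C_0$ in (11) can be chosen uniformly, and (6) gives $qd\ge(d-\beta-2)/2$. Any trajectory with $h(\boldsymbol x(t))\le h_*$ for all large $t$ therefore eventually stays in the compact set
$$\Omega=\{\boldsymbol x:h(\boldsymbol x)\le h_*,\ U\le C_0N/m\}.$$

At least half of the pairs satisfy $s\le\operatorname{med}^2\le h\log N$. Thus $G\ge c(\log N)^{-1-\beta/2}$ on $\Omega$. At points where $h(\cdot)$ is differentiable,
$$\operatorname{div}\widetilde F=(\operatorname{div}_{\boldsymbol x}F)(\boldsymbol x;h(\boldsymbol x))+Dh(\boldsymbol x)[\partial_hF].$$

We next bound the last term on $\Omega$. The functions $\partial_hK_1$ and $\partial_h\nabla K_2$ are uniformly bounded for $h\in[h_0,h_*]$. Hence $|\partial_hF_i|\le C(1+\sqrt U)\le C\sqrt N$. Moving every particle by at most $r$ changes the median by at most $2r$, so
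$$|Dh(\boldsymbol x)[\xi]|\le\frac{4\operatorname{med}(\boldsymbol x)}{\log N}\max_i|\xi_i|\le C\max_i|\xi_i|.$$
Combining these estimates with (10), we find that for large $N$,
$$\operatorname{div}\widetilde F\ge cN(\log N)^{-1-\beta/2}-dM-C\sqrt N\ge1\quad\text{almost everywhere on }\Omega. \tag{16}$$

Let $A$ be the compact set of points whose forward orbit stays in $\Omega$. The flow maps and their inverses preserve null sets. By Fubini's theorem, almost every orbit thus spends zero time in the exceptional set of (16). Formula (2) gives $\operatorname{vol}\Phi_1(A)\ge e\operatorname{vol}A$. Since $\Phi_1(A)\subseteq A$, the set $A$ is null, and so is $\bigcup_{k\ge0}\Phi_{-k}(A)$.

Almost every trajectory therefore has $h(\boldsymbol x(t))>h_*$ at arbitrarily large times. At those times $\operatorname{med}^2>h_*\log N$. At least half of the distances are at least the median, so (1) gives $\operatorname{Var}_N\ge\operatorname{med}^2/4$. $\square$

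## B AUXILIARY RESULTS

None of the following lemmas uses (D).

**Lemma B.1.** *Assume (B1) and (B2). The function $sg(s)$ tends to zero at infinity, attains its maximum at some $s_0>0$, and is nonincreasing on $[s_0,\infty)$. For fixed $c\in(0,1)$, we have $\Lambda(cn)\ge\frac c2\Lambda(n)$ for all large $n$. If $s\ge0$ is an integrable random variable, $n\ge n_0$ and $\mathbb Eg(s)\le1/n$, then*
$$\mathbb Es\ge\Lambda(n),\qquad\mathbb E[sg(s)]\le\Lambda(n)/n.$$

*Proof.* Since $K_2$ is bounded, $\int_0^\infty g<\infty$. Hence $sg(s)\le2\int_{s/2}^sg\to0$, and the maximum is attained.

The function $\Lambda$ is the inverse of an unbounded increasing convex function. It is therefore concave, increasing and unbounded on $[1/g(0),\infty)$, and it vanishes at the left endpoint. Concavity gives
$$\Lambda(cn)\ge\frac{cn-1/g(0)}{n-1/g(0)}\,\Lambda(n)\ge\frac c2\Lambda(n)\qquad\text{for large }n.$$

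The perspective $\psi(\gamma)=\gamma\Lambda(1/\gamma)$ is concave on $(0,g(0)]$, and $\psi(g(s))=sg(s)$. It is maximal at $1/n_0$, so it is nondecreasing on $(0,1/n_0]$. This proves the monotonicity of $sg(s)$ on $[s_0,\infty)$. Finally, Jensen's inequality gives $g(\mathbb Es)\le\mathbb Eg(s)\le1/n$ and $\mathbb E\psi(g(s))\le\psi(\mathbb Eg(s))\le\psi(1/n)$. $\square$

**Lemma B.2.** *Assume (A1), (A2) and (B1)–(B3). Then $0\le\kappa<\infty$. The function $w(x,y)=\frac12[\operatorname{div}_xb(x,y)+\operatorname{div}_yb(y,x)]$ is bounded, and*
$$w(x,y)\ge qd\,g(s),\qquad x\cdot b(x,y)+y\cdot b(y,x)\le(s+\kappa)g(s).$$

*Proof.* Since $\nabla K_1$ is odd,
$$w(x,y)=d\,g(s)+2sg'(s)+\tfrac12\nabla K_1(z)\cdot(\nabla V(x)-\nabla V(y)). \tag{17}$$
The second term lies in $[-\alpha g(s),0]$, and the third has absolute value at most $\eta g(s)$. This proves the claims about $w$.

Taking $x=0$ shows that $\kappa\ge0$. Writing $x=y+z$ and minimising over $|y|$ gives
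$$x\cdot\nabla V(y)\ge m|y|^2-a-|z|\big(|\nabla V(0)|+M|y|\big)\ge-C(1+|z|^2).$$
Thus $\kappa<\infty$ by (B3). The last inequality follows from the definition of $\kappa$ and the identity
$$x\cdot b(x,y)+y\cdot b(y,x)=sg(s)-K_1(z)\big[x\cdot\nabla V(y)+y\cdot\nabla V(x)\big].\qquad\square$$

**Lemma B.3.** *Under the assumptions of Lemma B.2, $\operatorname{div}F$ is bounded for each $N$, and (10) and (11) hold.*

*Proof.* We have $b(x,x)=-\nabla V(x)$. Separating the diagonal terms and symmetrising the others gives
$$\operatorname{div}F=-\frac1N\sum_i\Delta V(x_i)+(N-1)\,\mathbb E_{\rm pair}\,w,$$
$$\nabla U\cdot F=-\frac2{N^2}\sum_ix_i\cdot\nabla V(x_i)+\frac{N-1}N\,\mathbb E_{\rm pair}\big[x\cdot b(x,y)+y\cdot b(y,x)\big].$$
Now apply (A1), (A2) and Lemma B.2. We may take $C_0=2a+\sup_s(s+\kappa)g(s)$, which is finite by Lemma B.1. $\square$

**Lemma B.4.** *Assume (A1) and (B1), and let $\mu_0$ have a finite second moment. Then (5) has a unique global solution with $X_t-\mathrm{id}$ bounded on bounded time intervals. Its velocity is also bounded on such intervals. If $\mu_0$ is regular, then $\frac d{dt}\operatorname{Ent}(\mu_t)=\iint w\,d\mu_t\,d\mu_t$, with $w$ defined as in Lemma B.2.*

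*Proof.* We use the method of characteristics, as in Lu et al. (2019). On the Banach space of bounded continuous maps $f:\mathbb R^d\to\mathbb R^d$, consider
$$f\longmapsto\int b\big(\cdot+f(\cdot),\,y+f(y)\big)\,\mu_0(dy).$$
By (A1), (B1) and the moment assumption, this map is Lipschitz on bounded sets and has at most linear growth. The differential equation for $f=X_t-\mathrm{id}$ therefore has a unique global solution.

The field $v_t(x)=\int b(x,y)\,\mu_t(dy)$ and its spatial derivative are jointly continuous, and bounded on bounded time intervals. In particular, finite moments remain finite and may be differentiated in time. By (2), $\frac d{dt}\operatorname{Ent}(\mu_t)=\int\operatorname{div}v_t\,d\mu_t$, and symmetrising gives the claim. $\square$

**Lemma B.5.** *The statements in Remark 1 hold. Moreover, the reproducing kernel Hilbert space of any RBF kernel is contained in that of any IMQ kernel.*

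*Proof.* Assumption (B1) is immediate. For the IMQ kernel,
$$g(s)=\frac{\lambda\beta}{2h}\Big(1+\frac s{2h}\Big)^{-1-\beta/2}.$$
This gives (B2), $\alpha=\beta+2$ and the formula for $\Lambda$. For an RBF kernel of the same bandwidth, $|z||\nabla K_1(z)|=2ue^{-u}$ with $u=s/2h$, which gives (6). When $\beta=1$, the supremum in (6) is attained at $u=2$.

For the log-inverse kernel, put $\ell=\omega+\log(1+s)$. Then $g(s)=2\lambda/((1+s)\ell^2)$, which gives the stated asymptotics of $\Lambda$. The function $\log g$ is convex, so $g$ is convex. The derivative of $1/g$ is $(\ell^2+2\ell)/2\lambda$, which is increasing. Since $s/(1+s)\le\log(1+s)\le\ell$,
$$-\frac{2sg'(s)}{g(s)}=\frac{2s}{1+s}\Big(1+\frac2\ell\Big)\le6.$$
For both kernels, (B3) holds because $1/g$ grows at most polynomially while $K_1$ is Gaussian.

Finally, the identity
$$(1+u)^{-\beta/2}=\frac1{\Gamma(\beta/2)}\int_0^\infty e^{-\tau u}\tau^{\beta/2-1}e^{-\tau}\,d\tau$$
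expresses the IMQ kernel as a positive mixture of Gaussians of all bandwidths. Keep only a compact interval of bandwidths smaller than that of $K_1$. This shows that the Fourier transforms satisfy $\widehat K_2\ge c\widehat K_1$. Thus $K_2-cK_1$ is positive semidefinite, which is Aronszajn's criterion for $\mathcal H_1\subseteq\mathcal H_2$. $\square$
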